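# The Square-Root Law: Tight Latency Bounds for Credit Assignment in Nonexpansive Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning signal can cross $N$ units laid out in $d$ dimensions in $\Theta(N^{1/d})$ rounds, but its arrival does not make it accurate. We determine how many rounds accurate credit takes on a chain of $N$ layers of width $H$ in which every layer is 1-Lipschitz, so that gradients cannot explode. Layers are accessed through their values and derivatives, polynomially many queries are allowed per round, and the clock starts when the input is presented. For $N$ at most polynomial in $H$, the answer is $\widetilde\Theta(\min\{N,\sqrt{NH}\})$ for both the forward states and the gradient.

The main result is the lower bound. It holds for every randomized algorithm, with free communication and at constant accuracy, and it gives $N^{1/2-\delta}$ rounds already at polylogarithmic width. A matching algorithm takes Newton steps along a path of smoothed networks. For widths that are subpolynomial but above every power of $\log N$, the optimal latency exponent on a grid is $1/2$ in every dimension $d\ge2$. The light-cone exponent $1/d$ is therefore attained in the plane and in no higher dimension.

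## 1 Introduction

A gradient step on a network of $N$ layers crosses every layer twice, one layer at a time [1]. When the layers occupy separate physical units, this traversal sets the time scale of learning. Local rules such as predictive coding replace the backward pass by interactions between neighbors, and much recent work speeds up the transport of credit by those interactions [2, 3, 4]. On a chain, the round count of such dynamics remains at least linear in $N$.

Prada, Matsumoto and Mali [5] argue that this cost belongs to the layout. They place a path of $N$ states on a $d$-dimensional grid so that every state is $O(N^{1/d})$ hops from the loss, and prove that this distance is optimal. Their bounds concern the first arrival of information. As they point out, the network run for that many rounds computes a truncation of the deep function. They leave open how the number of rounds needed for accurate credit grows with $N$.

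We ask this question for the full depth-$N$ function and for all algorithms. Unrestricted layers can hide a sequence of pointers and force $N$ rounds. Strongly contracting layers are easy to parallelize, but they forget their input. Between the two lie the nonexpansive layers, which can carry a signal through any depth without amplifying errors.

For this class, the optimal number of rounds is

$$
\widetilde\Theta\bigl(\min\{N,\sqrt{NH}\}\bigr)\qquad\text{when } N\le H^{O(1)}. \tag{1}
$$

Up to logarithms, depth can thus be parallelized in the worst case exactly when it exceeds width. The remaining cost is the square root of the number of neurons, and no layout reduces it.

The lower bound uses a gate that hides a direction from parallel queries at the price of about a $1/H$ fraction of the signal energy. A chain of these gates loses its signal after about $H$ steps. To go further, we route the signal through a few randomly chosen gates among many. The pattern of losses is then itself a hidden direction, and another gate can turn it back into signal. Applied recursively, this multiplies the delay by $r$ using about $r^2$ times as many layers.

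**Contributions.**

1. A lower bound of $\widetilde\Omega(\min\{N,\sqrt{NH}\})$ rounds for evaluation and credit assignment, which remains $N^{1/2-\delta}$ at polylogarithmic width (Theorem 4.6).
2. A matching algorithm that needs no smoothness to compute the forward states (Theorem 4.3), and the resulting law on both sides of Lipschitz constant one (Corollaries 4.7 and 4.8).
3. Local implementations on grids (Theorem 5.1), which give latency exponent $1/2$ for narrow networks in every dimension $d\ge2$ (Corollary 5.2).

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 proves (1), Section 5 adds geometry, and Section 6 discusses scope and open problems. Three supporting proofs are in the appendix.

## 2 Related Work

**Local learning and physical limits.** Reparameterized, error-based and primal–dual forms of predictive coding improve credit transport along a chain [2, 3, 4]. Bounds from finite signal speed go back to Fisher [6] and are developed in [7, 5]. They become trivial when communication is free. Our lower bound does not use distance.

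**Parallel differentiation and evaluation.** Once the forward states are known, backpropagation is a linear recursion and can be parallelized [8, 9]. DeepPCR and DEER apply Newton's method to the forward recursion and solve each linearization in parallel [10, 11]. Gonzalez et al. [12] relate the convergence of these methods to the largest Lyapunov exponent. Their negative results concern the conditioning of a particular merit function and do not bound all algorithms. Kung's lower bounds [13] rest on degree growth in exact rational arithmetic.

**Square-root algorithms.** The closest precedents for the upper bound concern discrete networks. Mayr and Subramanian [14] evaluate comparator-type circuits in parallel time about the square root of their size. Feder, Megiddo and Plotkin [15] obtain a similar bound for stable matching by an interior-point method. Our algorithm combines the Newton step of [10, 11], Gaussian smoothing [16], and short-step path following [17]. Lemma 4.1 plays the role of self-concordance.

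**Parallel query lower bounds.** Revealing random directions one round at a time is the method of Nemirovski [18] and of Bubeck et al. [19]. Our basic gate follows the wall function of [19] in being radial outside a cone around a hidden direction. Those round bounds, like the recent ones for diffusion sampling [20], are at most of the order of the dimension. Recycling the losses is the new step that lets ours exceed the dimension.

## 3 Preliminaries

Vector norms are Euclidean and $N,H\ge2$. A tilde on asymptotic notation hides powers of logarithms of the parameters.

### 3.1 Nonexpansive chains

**Definition 3.1 (Chain).** A *nonexpansive chain* consists of an input $h_0\in\mathbb R^H$ and 1-Lipschitz layers $f_1,\dots,f_N:\mathbb R^H\to\mathbb R^H$, normalized so that $\|h_0\|\le1$ and $\|f_i(0)\|\le1$. Its states are $h_i=f_i(h_{i-1})$.

A chain with a loss $\ell$ is *$\beta$-smooth*, for $\beta\ge1$, if $\nabla\ell$ and the Jacobians $\nabla f_i$ are $\beta$-Lipschitz and $\|\nabla\ell(h_N)\|\le1$. Its adjoints are

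$$
a_N=\nabla\ell(h_N),\qquad a_{i-1}=\nabla f_i(h_{i-1})^\top a_i. \tag{2}
$$

The parameter gradient of layer $i$ is a local function of $h_{i-1}$ and $a_i$. Nonexpansive chains include ReLU and tanh networks with weights of spectral norm at most one, and in particular orthogonal recurrent networks. They also include stochastic gradient descent with small steps on smooth convex losses.

### 3.2 Parallel and local algorithms

**Definition 3.2 (Parallel algorithm).** The algorithm knows $h_0$ and $\ell$. In each round it submits at most $Q$ queries $(i,x)$ and receives the values $f_i(x)$. It may use randomness and arbitrary computation between rounds. It *$\epsilon$-evaluates* the chain if it returns every $h_i$ within distance $\epsilon$, and computes *$\epsilon$-credit* if it does the same for every $a_i$.

**Definition 3.3 (Local algorithm).** The layers are placed at distinct sites of a $d$-dimensional grid with $O(N)$ sites. The input is given at the first layer and the loss at the last. In each round, every site queries its own layer at polynomially many points and exchanges messages with its neighbors. Each layer must obtain its own state and adjoint.

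Every local algorithm is a parallel algorithm with the same number of rounds.

## 4 Round Complexity: Square-Root Latency Is Sufficient and Necessary

### 4.1 Upper bound: Newton steps along a smoothing path

Fix $\epsilon\in(0,1)$ and put $B=N+1$, $s_0=\epsilon/(22B\sqrt{NH})$ and $\Lambda=\ln(2/s_0^2)$. For $s\in(0,1]$ and a standard Gaussian vector $Z$, define

$$
\sigma=Bs,\qquad \kappa=2\sqrt\Lambda/\sigma,\qquad g_i(x,s)=(1-s^2)\,\mathbb E f_i(x+\sigma Z).
$$

Let $h(s)$ be the trajectory of the layers $g_i(\cdot,s)$ from $h_0$. It equals $(h_0,0,\dots,0)$ at $s=1$ and tends to the true trajectory as $s\to0$.

At a point $(x,s)$, write $J=\partial_xg_i$, $D=I-J^\top J$ and $\tilde D=I-JJ^\top$. Then $\|u\|_D^2=u^\top Du$ is the energy that a perturbation $u$ loses in the layer. The next lemma bounds the nonlinearity of the layer by this loss.

**Lemma 4.1 (Dissipation controls nonlinearity).** Let $u,a\ne0$.

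1. For $s\ge s_0$, the functions $\ln\|u\|_D^2$ and $\ln\|a\|_{\tilde D}^2$ are $\kappa$-Lipschitz in $x$. Their derivatives in $s$ have absolute value at most $9\sqrt H\Lambda/s$.
2. For $s\ge s_0$,
$$|\langle a,\partial_x^2g_i[u,u]\rangle|\le\tfrac32\kappa\|u\|\,\|u\|_D\|a\|_{\tilde D}+\tfrac12\kappa\|u\|_D^2\|a\|.$$
3. For all $s\in(0,1]$, at $x=h_{i-1}(s)$ we have $|\langle a,\partial_sg_i\rangle|\le5B\sqrt H\,\|a\|_{\tilde D}$.

The proof is in Appendix A. Losses of energy telescope along the chain, which suggests the norm

$$
\|u\|_{y,s}=\max\Bigl\{\max_i\|u_i\|,\ \Bigl(\sum_i\|u_{i-1}\|_{D_i}^2\Bigr)^{1/2}\Bigr\}.
$$

Here $u$ and $y$ are sequences, and $J_i,D_i,\tilde D_i$ are taken at $(y_{i-1},s)$.

**Lemma 4.2 (Energy bound).** Suppose $u_0=0$ and $u_i=J_iu_{i-1}+r_i$, where $|\langle a,r_i\rangle|\le\alpha_i\|a\|+\gamma_i\|a\|_{\tilde D_i}$ for all $a$. Then

$$\|u\|_{y,s}\le\sum_i\alpha_i+2\Bigl(\sum_i\gamma_i^2\Bigr)^{1/2}.$$

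*Proof.* Comparing support functions gives $r_i=b_i+\tilde D_i^{1/2}c_i$ with $\|b_i\|\le\alpha_i$ and $\|c_i\|\le\gamma_i$. By linearity we may treat the parts separately.

The response to a single $b_i$ has norm at most $\|b_i\|$, since its losses telescope. For the $c_i$, the relation $\tilde D^{1/2}J=JD^{1/2}$ gives the standard dilation identity

$$\|Ju+\tilde D^{1/2}c\|^2+\|D^{1/2}u-J^\top c\|^2=\|u\|^2+\|c\|^2.$$

Summing it bounds both $\max_i\|u_i\|^2$ and $\sum_i\|D_i^{1/2}u_{i-1}-J_i^\top c_i\|^2$ by $\sum_i\gamma_i^2$. The triangle inequality finishes the proof. ∎

**Theorem 4.3 (Path-following evaluation).** Every nonexpansive chain can be $\epsilon$-evaluated with probability $1-\delta$ in

$$K=O\bigl(\min\{N,\ \sqrt{NH}\,\log^{3/2}(NH/\epsilon)\}\bigr)$$

rounds, with $Q$ polynomial in $N$, $H$, $\log(1/\epsilon)$ and $1/\delta$. For $\beta$-smooth chains, the same bounds with $\epsilon/\beta$ in place of $\epsilon$ hold for $\epsilon$-credit.

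*Proof.* Sequential evaluation takes $N$ rounds, so assume $\Lambda\le N$. Set

$$\rho(s)=\frac1{100\kappa},\qquad \xi=\frac{\rho}{100N\sigma},\qquad \eta=\frac1{10^4\sqrt{NH\Lambda}}.$$

Start with $s=1$ and $y=h(1)$. While $s\ge2s_0$, replace $s$ by $(1-\eta)s$, and then replace $y$ by

$$
y_0'=h_0,\qquad y_i'=\hat g_i+\hat J_i(y_{i-1}'-y_{i-1}). \tag{3}
$$

Here $\hat g_i$ and $\hat J_i$ estimate $g_i$ and $J_i$ at $(y_{i-1},s)$ within $\xi\sigma$ and $\xi$, respectively. We prove the invariant $\|y-h(s)\|_{h(s),s}\le\rho(s)/4$.

*Decreasing $s$.* Lemmas 4.1(3) and 4.2 give

$$
\|\partial_sh(s)\|_{h(s),s}\le10B\sqrt{NH}. \tag{4}
$$

The path from $s$ to $s'=(1-\eta)s$ therefore has length at most $\rho(s)/5$. By Lemma 4.1(1), every $\ln\|u\|_{D_i}^2$ changes along it by at most $(0.002+9\eta\sqrt H\Lambda)/(1-\eta)<0.01$. Hence

$$\|y-h(s')\|_{h(s'),s'}\le1.01\bigl(\tfrac14+\tfrac15\bigr)\rho(s)\le\rho(s').$$

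*The Newton step.* Rename $s'$ as $s$, and let $v=y-h(s)$ and $v'=y'-h(s)$. Put $V=\|v\|_{y,s}$ and $V'=\|v'\|_{y,s}$. On the segment from $h_{i-1}(s)$ to $y_{i-1}$, the forms $D_i$ and $\tilde D_i$ vary by a factor of at most $e^{0.01}$. In particular, $V\le1.01\rho$.

Taylor's formula and Lemma 4.1(2) give $v_i'=J_iv_{i-1}'+r_i$, where $r_i$ satisfies the hypothesis of Lemma 4.2 with

$$\alpha_i=\kappa\|v_{i-1}\|_{D_i}^2+\xi(\sigma+V+V'),\qquad \gamma_i=\kappa V\|v_{i-1}\|_{D_i}.$$

Thus $V'\le3\kappa V^2+N\xi(\sigma+V+V')$, which implies $V'\le0.06\rho$. Returning to the norm at $h(s)$ restores the invariant.

The loop has at most $\Lambda/\eta=O(\sqrt{NH}\Lambda^{3/2})$ steps. By (4), the final error is at most $\rho/4+20B\sqrt{NH}s_0\le\epsilon$.

*Sampling.* Gaussian integration by parts gives

$$J=(1-s^2)\,\mathbb E\bigl[(f_i(x+\sigma Z)-f_i(x))Z^\top\bigr]/\sigma.$$

Averages of $n$ fresh samples estimate $g_i$ and $J$ with mean squared errors at most $\sigma^2H/n$ and $3H^2/n$. By Chebyshev's inequality and a union bound, polynomial $n$ makes all errors at most half their allowances. It also keeps every sample mean of $\|Z\|$ below $2\sqrt H$. Each step therefore takes one round, and tolerates errors up to $\xi\sigma/(10\sqrt H)$ in the answers.

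*Credit.* Evaluate the chain to accuracy $\epsilon'=\epsilon/(16N\beta\sqrt H)$. One round of finite differences with step $\epsilon'$ gives each Jacobian in (2) within $\epsilon/(8N)$. The loss gradient is known within $\epsilon/8$. Every adjoint then has error at most $(1+\epsilon/(8N))^N(1+\epsilon/8)-1\le\epsilon$. ∎

### 4.2 Lower bound: locks that recycle their losses

A *lock* has a unit *key* $v$, a unit *target* $v'$, and a threshold $\theta\in(0,1]$. It is the map

$$
x\mapsto\bigl(\|x\|\sin\psi(x)\,v',\ \|x\|\cos\psi(x)\bigr),\qquad \psi(x)=\max\{0,\ \arccos\theta-\angle(x,v)\},
$$

with $0\mapsto0$. We call the first output the *signal* and the scalar second output the *leak*. The *closed lock* is $x\mapsto(0,\|x\|)$.

**Lemma 4.4 (Locks).** Locks and closed locks preserve norms and are 1-Lipschitz. For $r\ge0$, a lock maps $rv$ to $r(\sqrt{1-\theta^2}\,v',\theta)$. It agrees with the closed lock whenever $\langle x,v\rangle\le\theta\|x\|$.

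*Proof.* The images of $x$ and $y$ have inner product $\|x\|\|y\|\cos(\psi(x)-\psi(y))$. This is at least $\langle x,y\rangle$ because $|\psi(x)-\psi(y)|\le\angle(x,y)$. Norms are preserved, so distances do not increase. The other claims follow by substitution. ∎

**Wiring.** We connect locks into circuits in which every wire is read at most once. A wire carries either a scalar leak or a *register* in $\mathbb R^m$. The input or signal of a lock may consist of several wires. Each register has an independent uniformly random unit vector, its *label*. Set

$$
L=\lceil\ln(100NHQ)\rceil,\quad c=576L^3,\quad m=\Bigl\lfloor\frac H{4c^2L}\Bigr\rfloor,\quad \tau^2=\frac{8L}m,\quad \varphi=4\tau^2.
$$

Fix an integer $k\ge1$. *Lines* and *trees* each have one input register and one output register, and are defined together.

- A **line of level 0** is a single lock.
- A **tree of height 0** over level $j$ is a line of level $j$.
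- A **tree of height $n$** has three locks and four subtrees of height $n-1$. The first lock feeds two of the subtrees. The second lock reads their output registers and feeds the other two. The third lock reads the output registers of those two. Each of the first two locks *chooses* one of the subtrees it feeds. All leaks remain separate outputs of the tree.
- A **line of level $j+1$** has the following parts, in order.
  1. An *entry lock* feeds $c^2$ trees of height $k$ over level $j$. These form $c$ groups of size $c$, and the lock chooses one tree from each group.
  2. A *recycling lock* reads all the leaks of these trees. It feeds a *spare tree* of the same shape.
  3. An *exit lock* reads the output registers of all $c^2+1$ trees.
  4. A *norm gate* replaces the leaks of these three locks and of the spare tree by their Euclidean norm. This is the single leak of the line.

All choices are uniform and independent. The *choices of a line* are those of its entry lock and its trees, excluding choices inside lines of lower level.

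**Keys and targets.** In an active tree, the three locks and the two chosen subtrees are active. In an active line, its own locks, the chosen trees and the spare tree are active. All other locks are closed.

The target of an active lock is the label of its output register, or of the chosen one if it makes a choice. An entry lock puts weight $c^{-1/2}$ on each of its $c$ chosen labels. The key of an active lock is the normalized input it receives when its own line or tree is fed its input label. This defines the keys successively.

All thresholds equal $\tau$, except at recycling locks. Let $\pi$ be the vector of leaks that the recycling lock receives when its line is active and is fed its input label. That lock has key $\pi/\|\pi\|$ and threshold $\min\{1,\tau/\|\pi\|\}$.

On these inputs, inactive parts receive and return zero. By induction, an active line or tree maps its input label to a nonrandom positive multiple of its output label, and leaks the remaining energy. Thus $\pi$ depends only on the choices of its line, and $\|\pi\|\le1$ is nonrandom. All the maps are positively homogeneous.

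**Lemma 4.5 (Recycling).** Suppose $k\le L$ and $4^k\le1/(64\varphi)$. At every level:

1. an active line fed its input label leaks energy at most $\varphi$;
2. for every fixed $x$, $\ \Pr[\langle x,\pi\rangle>\tau\|x\|/2]\le e^{-L}$.

*Proof.* (1) Level 0 leaks $\tau^2$. For the inductive step, a tree of height $k$ has $4\cdot2^k-3$ active leaks. Each carries at most a fraction $\varphi$ of the tree's input energy. Hence $\|\pi\|^2\le4\cdot2^k\varphi$, and the spare tree leaks at most $(4\cdot2^k\varphi)^2\le\varphi/4$. The entry, recycling and exit locks each leak at most $\tau^2=\varphi/4$.

(2) Take $\|x\|=1$, and let $Y$ be the sum of $|x_w|$ over the active leaks $w$ of the $c^2$ trees. Each chosen tree receives energy at most $1/c$, so by (1),

$$\langle x,\pi\rangle\le\sqrt{\varphi/c}\;Y.$$

For a subtree $U$ of height $n$, let $x_U$ be the restriction of $x$ to its leaks. Let $\mu_U$ be its expected contribution to $Y$, given that it is active. We claim that $\mu_U\le\sqrt{3n+1}\,\|x_U\|$.

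This is clear for $n=0$. For $n\ge1$, let $x^\circ$ be the part of $x_U$ on the three locks of $U$. Each of the four subtrees $U'$ is active with probability $1/2$. Induction and Cauchy–Schwarz give

$$\mu_U\le\sqrt3\,\|x^\circ\|+\tfrac12\sqrt{3n-2}\sum_{U'}\|x_{U'}\|\le\sqrt{3n+1}\,\|x_U\|.$$

In particular, $\mu_U\le2\sqrt k\|x_U\|$ for every subtree. Each of the $c^2$ full trees is active with probability $1/c$, so $\mathbb EY\le2\sqrt k$.

Now expose the choices from the top down. A choice among several subtrees changes the conditional expectation of $Y$ by at most the largest of their values $\mu_U$. This is at most $2\sqrt k$ times the norm of $x$ on their union. These unions are disjoint at each of the $k+1$ depths, so the squared bounds on the increments sum to at most $4k(k+1)\le8k^2$.

By Azuma's inequality, $Y\le2\sqrt k+4k\sqrt L\le6L^{3/2}$ with probability at least $1-e^{-L}$. Finally, $6L^{3/2}\sqrt{\varphi/c}=\tau/2$. ∎

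A line therefore loses at most four times as much energy as one lock, however long it delays the signal.

**Theorem 4.6 (Square-root lower bound).** There is an absolute constant $C$ with the following property. For all $N,H,Q$ there is a distribution over $600NH^{3/2}$-smooth nonexpansive chains on which every parallel algorithm using fewer than

$$
\min\Bigl\{N,\ \sqrt{NH}\;L^{-C(1+\log N/\log H)}\Bigr\} \tag{5}
$$

rounds estimates $h_N$, or any one adjoint $a_i$, within $1/3$ with probability at most $0.51$. This remains true if queries also return all derivatives that exist at the query point.

*Proof.* Let $S=\lfloor1/(4\varphi)\rfloor$. For a suitable absolute constant $C_1$, the condition $H\ge L^{4C_1}$ implies $S\ge H/L^{C_1}\ge16\sqrt H$. If the condition fails, (5) is at most one for $C\ge4C_1$. No query is then allowed, and a random-sign bias in the last layer proves the claim. We therefore assume the condition.

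*The circuit.* Put $j=1+\lfloor2\log N/\log H\rfloor$, and let $k$ be the largest integer satisfying

$$
2S\bigl((c^2+1)4^k\bigr)^j\le N. \tag{6}
$$

If $k\ge1$, connect $S$ active lines of level $j$ in series. Then $j,k\le L$ and $4^k\le N^{1/j}\le\sqrt H\le S/16$, so Lemma 4.5 applies. If $k<1$, use $\min\{S,N-1\}$ active lines of level 0 instead. In both cases, discard the leaks of these lines.

The input is the label of the first register. One extra coordinate $z$ starts at zero and is copied through the circuit. A final lock, with threshold $\tau$, reads the last register and has a uniformly random target $\zeta\in\{-1,1\}$. Its layer outputs

$$\hat y=(z+\text{signal})/\sqrt2$$

in the first coordinate and zero elsewhere. The loss is $\hat y^2/2$. Since $\tau^2\le1/16$,

$$\zeta\hat y\ge\sqrt{(1-\varphi)^S(1-\tau^2)/2}\ge\sqrt{45/128}>0.59.$$

*Depth and width.* Execute the gates depth first, one per layer. Each layer applies its gate, copies the wires still needed, and sets unused coordinates to zero. Every layer is then 1-Lipschitz.

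If a line of level $q$ has $G_q$ gates, a tree of height $k$ over it has $4^k(G_q+1)-1$. Hence $G_{q+1}+1\le(c^2+1)4^k(G_q+1)$, with $G_0=1$. By (6), the circuit fits in $N$ layers. Pad it with identity layers at the front.

At any moment, each level keeps at most $c^2+k$ waiting registers and at most $2(c^2+1)4^k+3\le c^2m$ scalars. The width needed is at most $3c^2mj+m+2\le H$ when $k\ge1$, and at most $m+2$ otherwise.

*Smoothness.* Call a query to a lock *harmless* if $\theta=1$ or its input satisfies $\langle x,v\rangle\le\theta\|x\|/2$. Appendix B makes the layers $600NH^{3/2}$-smooth and changes the states by at most $0.02$. A harmless query still receives the same answer as if the lock were closed, including derivatives.

After smoothing, $0.57\le\zeta\hat y\le1$. The first coordinates of $h_N$ and $a_N$ equal $\hat y$, and the $z$-coordinate of every other adjoint equals $\hat y/\sqrt2$. An estimate within $1/3$ of any of these vectors therefore determines $\zeta$.

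*Times.* Assign times to the locks by three rules. The first lock has time 1. Every register is read one time unit after it is written. A recycling lock has the same time as the entry lock of its line.

The rules are consistent because trees in parallel, including the spare tree, have the same shape. Times differ from execution order, and leak wires impose no constraint on them.

A line of level $j$ spans at least $2^{kj}$ time units. The time $T$ of the final lock is thus at least $S2^{kj}$ if $k\ge1$, and equals $\min\{S+1,N\}$ otherwise. In either case, maximality in (6) gives

$$T\ge\min\Bigl\{N,\ \sqrt{NS/2}\,\bigl(4(c^2+1)\bigr)^{-j/2}\Bigr\}.$$

This is at least (5) for a suitable $C$.

Give each label the time at which its register is written, with time 0 for the input. Give all the choices of a line the time of its entry lock, and give $\zeta$ time $T$. Let $\mathcal F_t$ be generated by the variables of time at most $t$.

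Then $\mathcal F_t$ determines every lock of time at most $t$. Indeed, whether a lock is active depends on the choices of the lines containing it. Its key and target depend on those choices and on the labels of its own registers, or on $\zeta$ for the final lock.

*Indistinguishability.* Fix the algorithm's randomness, and suppose it uses $R<T$ rounds. Consider an ideal run in which, during round $t$, every lock of time greater than $t$ is replaced by a closed lock. By induction, the answers through round $t$ are $\mathcal F_t$-measurable. The queries of round $t$ are therefore $\mathcal F_{t-1}$-measurable.

Consider a query in round $t$ to a lock of time greater than $t$.

- For a recycling lock, the choices that define $\pi$ are independent of $\mathcal F_{t-1}$. By Lemma 4.5(2), the query is harmless except with probability $e^{-L}$.
- For any other lock, the label $v_w$ of each input register $w$ has time at least $t$, so it is independent of $\mathcal F_{t-1}$. The spherical cap bound gives
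$$\Pr[\langle x_w,v_w\rangle>\tau\|x_w\|/2]\le e^{-m\tau^2/8}=e^{-L}.$$
If the lock is active, its key is a unit nonnegative combination of these labels. By Cauchy–Schwarz, the query is harmless unless one of these events occurs, and there are at most $H$ of them.

Queries to inactive locks are unaffected by the replacement. With probability at least $1-NQHe^{-L}\ge0.99$, all ideal answers therefore equal the true answers, and the real run coincides with the ideal one. The ideal output is $\mathcal F_R$-measurable, hence independent of $\zeta$. The success probability is at most $1/2+0.01$. ∎

### 4.3 The law and the edge of stability

Below, $Q$ is any sufficiently large polynomial and the required success probability is $2/3$. Theorems 4.3 and 4.6 combine as follows.

**Corollary 4.7 (Square-root law).** If $N\le H^{O(1)}$, the optimal number of rounds for evaluation is $\widetilde\Theta(\min\{N,\sqrt{NH}\})$, at every accuracy from $1/3$ to inverse polynomial. The same holds for credit on $\beta$-smooth chains, for every polynomial $\beta\ge600NH^{3/2}$.

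If $H=\lceil(\log N)^A\rceil$ for a constant $A$, both problems need $N^{1/2-C/A-o(1)}$ rounds.

The law extends to layers that contract or expand.

**Corollary 4.8 (Other Lipschitz constants).** Let $N\le H^{O(1)}$ and $|\chi|\le1$. Consider chains of $e^\chi$-Lipschitz layers in which every composition of consecutive layers is 2-Lipschitz. With $n=\min\{N,\lfloor1/|\chi|\rfloor\}$, the optimal number of rounds for $\frac1{10}$-evaluation is

$$
\widetilde\Theta\bigl(\min\{n,\sqrt{nH}\}\bigr)\quad\text{if }\chi\le0,
\qquad
\widetilde\Theta\Bigl(\frac Nn\min\{n,\sqrt{nH}\}\Bigr)\quad\text{if }\chi>0.
$$

The proof is in Appendix C.

## 5 Local Latency on the Grid

The recursion (3) involves every layer, so running its steps one after another would cost a full crossing of the grid per step. There are two ways to avoid this.

**Theorem 5.1 (Local implementations).** Fix $d\ge2$, and let $K$ be the round count of Theorem 4.3. Local algorithms perform $\epsilon$-evaluation, and compute $\epsilon$-credit on smooth chains, with probability $2/3$ in either of the following numbers of rounds:

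1. $O(K^{1-1/d}N^{1/d})$, with messages of $O(H^2)$ numbers;
2. $\widetilde O(N^{1/2+1/(dq)}H^{q/2})$ for any fixed integer $q\ge1$, with messages of polynomial size.

*Proof.* (1) Sequential evaluation along a snake path takes $O(N)$ rounds, so assume that the Newton algorithm is used and $K\le N$. Let $p=\lceil(N/K)^{1/d}\rceil$. Put consecutive blocks of $p^d$ layers in cubes of side $p$, with consecutive cubes adjacent. There are at most $K$ cubes.

Within a cube, order the layers lexicographically. Their affine maps can be prefix-composed in $O(p)$ rounds: sweep along each row, recurse on the face holding the row products, and send the results back.

Newton step $t$ in cube $b$ needs only step $t-1$ in that cube and the output of step $t$ in cube $b-1$. Run it in phase $t+b$. There are $O(K)$ phases of $O(p)$ rounds each. The recursion (2) takes another $O(Kp)$ rounds.

(2) Let $p=\lceil N^{1/(dq)}\rceil$ and $M=p^d$, and pad the chain to $M^q$ layers. Lay it out recursively, so that a cube of side $p^i$ holds $M^i$ consecutive layers. The $M$ subcubes of a cube form a nonexpansive chain.

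One site in each cube runs Theorem 4.3 on that chain. The subcubes answer its queries recursively, serving simultaneous queries by independent runs. Theorem 4.3 tolerates approximate answers, and larger inputs are handled by rescaling. With high probability, each of the $q$ levels changes the query norms, required accuracy and number of calls by polynomial factors. Choosing failure probabilities from the top level down therefore keeps all sizes polynomial.

Each call has at most $K'=\widetilde O(\sqrt{MH})$ query rounds. We include a last round that passes the computed input states to the subcubes, so that they can compute their own states. Errors add across levels because the layers are nonexpansive. The latencies satisfy

$$T_0=1,\qquad T_i\le K'\bigl(T_{i-1}+O(p^i)\bigr).$$

Since $d\ge2$, we may take $K'\ge\sqrt M\ge p$. Hence $T_q=O(p(K')^q)$, which is the stated bound. Gathering the Jacobians and returning the adjoints takes $O(N^{1/d})$ further rounds. ∎

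The first bound is $\widetilde O(N^{3/4}H^{1/4})$ in the plane and $\widetilde O(N^{2/3}H^{1/3})$ in three dimensions. The second, with $q$ large, meets Theorem 4.6 for narrow networks.

**Corollary 5.2 (The plane is optimal).** Suppose $H=N^{o(1)}$ and $\log H/\log\log N\to\infty$. Fix $d\ge2$ and $\delta>0$, with accuracy and smoothness as in Corollary 4.7. For large $N$, some local algorithm computes the states and credit in $N^{1/2+\delta}$ rounds. No local algorithm computes either in $N^{1/2-\delta}$ rounds.

## 6 Discussion

**Scope of the bounds.** The lower bound is a worst-case statement about access through values and derivatives. It covers predictive-coding relaxation, Picard and Newton iterations, and any other method that uses the layers in this way. It does not cover methods that inspect the description of a layer or use uncounted preprocessing of the network. It also counts the forward computation. If the states are supplied in advance, one round of Jacobian queries determines the credit.

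**Geometry and depth.** The reachability theorems of [5] are unaffected. Corollary 5.2 shows how far their conclusion extends to accurate credit for the full computation. For narrow nonexpansive chains, moving from a line to a plane lowers the latency exponent from $1$ to $1/2$. Further dimensions, or even all-to-all communication, cannot lower it again. The networks trained in [5] have shortcut edges and unconstrained weights, so our upper bounds do not apply to them directly.

**Physical implementation.** Solving (3) takes $O(NH^3)$ real arithmetic operations and depth $O(\log N\log H)$. For layers $x\mapsto W\operatorname{ReLU}(x)+b$ with $\|W\|\le1$, the smoothed maps have closed forms in the Gaussian density and distribution function. Counting those functions as single operations, evaluation is deterministic, with depth $\widetilde O(\sqrt{NH})$ and work $\widetilde O(N^{3/2}H^{7/2})$. This is far more work than sequential evaluation, and we claim no practical speedup.

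**Open problems.** Three questions remain. The first is the exact exponent at width $(\log N)^A$ for fixed $A$, which lies between $1/2-C/A$ and $1/2$. The second is the optimal grid latency at polynomial width, or with messages limited to $O(H^2)$ numbers. The third is whether $\widetilde O(\sqrt{NH})$ rounds can be reached with total work nearly linear in $N$.

## 7 Conclusion

When layers are accessed through values and derivatives, accurate credit in a nonexpansive chain with $N\le H^{O(1)}$ takes $\widetilde\Theta(\min\{N,\sqrt{NH}\})$ rounds. Dissipation limits how nonlinear a smoothed chain can be, which gives the algorithm. Lost energy can be hidden and recovered, which gives the matching lower bound. For narrow networks, a planar layout already attains the exponent that depth imposes.

## Appendix

### A Proof of the Dissipation Lemma

Write $\lambda=1-s^2$ and $M=\nabla f_i(x+\sigma Z)$. This Jacobian exists almost surely and has norm at most one, and $J=\lambda\mathbb EM$. Consequently $D,\tilde D\succeq s^2I$, and

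$$
\mathbb E\|(\lambda M-J)u\|^2\le\|u\|_D^2,\qquad
\mathbb E\|(\lambda M-J)^\top a\|^2\le\|a\|_{\tilde D}^2. \tag{7}
$$

**Part 1.** Let $\|u\|=1$, and let $(Z',M')$ be an independent copy of $(Z,M)$. Then $\|u\|_D^2=\mathbb E\Phi$, where

$$\Phi=1-\lambda^2\langle Mu,M'u\rangle\in[s^2,2].$$

Let $\nu$ be the law of $(Z,Z')$ reweighted by $\Phi/\mathbb E\Phi$, a factor that is at most $e^\Lambda$. Jensen's inequality gives $\mathbb E_\nu F\le\Lambda+\ln\mathbb Ee^F$.

Differentiating the Gaussian density in the direction $w$ of $x$ gives

$$\partial_w\ln\mathbb E\Phi=\mathbb E_\nu\langle Z+Z',w\rangle/\sigma.$$

Taking $F=\pm\sqrt\Lambda\langle Z+Z',w\rangle/\|w\|$ bounds its absolute value by $\kappa\|w\|$.

The derivative in $s$ has two parts. The part through $\sigma$ is $\mathbb E_\nu X/s$, where $X=\|Z\|^2+\|Z'\|^2-2H$. We have $\ln\mathbb Ee^{tX}\le4Ht^2$ for $|t|\le1/4$. Taking $t=\pm1/(4\sqrt H)$ gives $|\mathbb E_\nu X|\le5\sqrt H\Lambda$.

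The part through $\lambda$ has absolute value at most $4s/\mathbb E\Phi\le4/s$. The two parts total at most $9\sqrt H\Lambda/s$. Transposing $M$ and $M'$ proves the claims for $\tilde D$.

**Part 2.** By Part 1, $-\kappa\|w\|D\preceq\partial_wD\preceq\kappa\|w\|D$. Hence

$$|u^\top(\partial_wD)u'|\le\kappa\|w\|\,\|u\|_D\|u'\|_D.$$

Let $\Gamma=\partial_x^2g_i[u,u]$. Symmetry of second derivatives gives the Christoffel identity

$$\langle\Gamma,Jw\rangle=-u^\top(\partial_uD)w+\tfrac12u^\top(\partial_wD)u.$$

Take $w=J^\top a$, for which $\|w\|\le\|a\|$ and $\|w\|_D\le\|a\|_{\tilde D}$. Then

$$|\langle\Gamma,JJ^\top a\rangle|\le\kappa\|u\|\,\|u\|_D\|a\|_{\tilde D}+\tfrac12\kappa\|u\|_D^2\|a\|.$$

We also have $\Gamma=\mathbb E[(\lambda M-J)u\,\langle Z,u\rangle]/\sigma$, so (7) gives $\|\Gamma\|\le\frac12\kappa\|u\|\,\|u\|_D$. The claim follows from $a=JJ^\top a+\tilde Da$ and $\|\tilde Da\|\le\|a\|_{\tilde D}$.

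**Part 3.** Put $\bar f_i=\mathbb Ef_i(h_{i-1}(s)+\sigma Z)$. Then

$$\partial_sg_i=-2s\bar f_i+B\,\mathbb E[(\lambda M-J)Z].$$

By (7), the second term contributes at most $B\sqrt H\|a\|_{\tilde D}$. Since $s\|a\|\le\|a\|_{\tilde D}$, it remains to show that $\|\bar f_i\|\le2B\sqrt H$.

Define $z_0=h_0$ and $z_i=\lambda f_i(z_{i-1})$. By induction, $\|f_i(z_{i-1})\|\le i+1\le B$. Let $w_0=0$ and $w_i=\bar f_i-f_i(z_{i-1})$, so that $h_i(s)-z_i=\lambda w_i$. Jensen's inequality and nonexpansiveness give

$$\|w_i\|^2\le\lambda^2\|w_{i-1}\|^2+H\sigma^2.$$

Therefore $\|w_i\|^2\le H\sigma^2/(1-\lambda^2)\le HB^2$, and $\|\bar f_i\|\le2B\sqrt H$. ∎

### B Smoothing the Hard Chain

Put $r=1/(100N)$ and $r'=r/(6\sqrt H)$. Precede every lock, active or closed, by the 1-Lipschitz map $x\mapsto\max\{0,1-r/\|x\|\}\,x$. Then average each layer over a uniform shift of its input in the ball of radius $r'$ in $\mathbb R^H$.

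The new layers are 1-Lipschitz and lie uniformly within $2r$ of the old ones. The states therefore change by at most $2Nr=0.02$. The linear dependence on $z$ is preserved.

Two balls of radius $r'$ whose centers are $t\le2r'$ apart contain a common ball of radius $r'-t/2$. Their uniform densities thus differ by at most $Ht/r'$ in $L^1$. The new Jacobians have Lipschitz constant at most $H/r'=600NH^{3/2}$.

Finally, let $x$ be the input of a harmless query. A lock with $\theta=1$ is closed, so assume $\langle x,v\rangle\le\theta\|x\|/2$. Every threshold satisfies $\theta\ge\tau\ge H^{-1/2}$. Let $\|w\|\le2r'$. If $\|x+w\|\le r$, the lock receives zero. Otherwise,

$$\langle x+w,v\rangle\le\tfrac\theta2\|x+w\|+3r'\le\theta\|x+w\|.$$

In both cases the lock acts as a closed lock. The two averaged layers therefore agree on a neighborhood of the query, and so do their derivatives. ∎

### C Proof of Corollary 4.8

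**Upper bounds.** The assumption on compositions gives $\|h_i\|\le2B$.

Suppose $\chi\le0$. If $n=N$, apply Theorem 4.3. Otherwise, each $h_i$ is within $1/20$ of the state obtained by starting from zero $O(n\log N)$ layers earlier, or from $h_0$ if there are fewer preceding layers. Evaluate these $N$ windows simultaneously.

Suppose $\chi>0$, and cut the chain into segments of $n$ layers. Dividing the $i$th state of a segment by $e^{\chi i}\le e$ makes its layers nonexpansive. Evaluate the segments in order, each to accuracy $1/(20N)$. The remaining layers amplify each error by at most two.

**Lower bounds.** Use the unsmoothed circuit of Theorem 4.6 with depth $n$, keeping the value of $L$ defined from $N$ and omitting $z$. Its layers are positively homogeneous.

For $\chi\le0$, multiply each layer by $e^\chi$ and append layers that output zero. Then $\zeta\hat y\ge0.59/e>1/10$, so an estimate of $h_n$ still determines $\zeta$.

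For $\chi>0$ and $n=N$, the circuit applies unchanged. For $\chi>0$ and $n<N$, concatenate $\lfloor N/n\rfloor$ copies, ending every copy but the last with an ordinary lock, and pad with identity layers. Each copy retains more than $0.7$ of the signal energy. Restore the amplitude by multiplying each of its layers by a common factor, which is at most $1.2^{1/n}\le e^\chi$.

The output of any final portion of a copy lies on the ray through its output label. Each complete copy before the last maps the preceding ray isometrically onto its own. Every composition of consecutive layers therefore has Lipschitz constant at most $1.2^2<2$. The times of the copies add, and the indistinguishability argument is unchanged. ∎
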